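\documentclass[a4paper,10pt]{article}
\usepackage{a4wide,amsmath,amsthm,amssymb,enumitem,natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\numberwithin{equation}{section}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{Def}[Th]{Definition}
\newtheorem{Rm}[Th]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\SSS}{\mathbb{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\RCD}{RCD}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Hess}{Hess}

\title{Manifold Stability under Lower Ricci Curvature Bounds\\ and a Ricci Limit Space with Nonconvex Regular Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
On a quotient of a Riemannian manifold, Fr\'echet means are regular points whenever the data are regular with positive probability. We ask how much of this manifold stability follows from a lower Ricci curvature bound alone. On every $\RCD(K,N)$ space, collapsed or not, we show that all local Fr\'echet means of a nonsingular distribution are regular, i.e.\ have only Euclidean tangent cones. As a consequence, noncollapsed Einstein manifolds obey an a priori curvature bound at their centers of mass. The proof rests on a new inequality, which bounds the Gromov--Wasserstein distance between the blow-ups at two points by their coarse Ricci curvature. In contrast to quotients, it does not suffice that the data are regular. We construct Ricci limit spaces whose singular set is an arbitrary open subset of a line. In particular, the regular set of a Ricci limit space need not be convex.
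\end{abstract}

\section{Introduction}

Inference on a singular sample space $Q$ usually begins by passing to the tangent cone at a Fr\'echet mean, in the hope that this cone is a Euclidean space. On spaces such as open books the hope is in vain, as means stick to singularities \citep{Hotz13}. For shape spaces, and for all quotients $Q=M/G$ by proper isometric actions, it is justified by the \emph{manifold stability theorem} of \citet{H12}, in the final form given by \citet{TPEH25}: if the data hit the manifold part $Q^*$ with positive probability, then every mean lies in $Q^*$. Their proof moves an optimal lift by an element of the isotropy group of the mean, and so it needs a group. Geometrically, the singularities of quotients differ from those of open books by carrying positive curvature. This suggests that a lower curvature bound is what repels the mean.

We examine this for lower bounds on Ricci curvature, in the class of $\RCD(K,N)$ spaces. It contains the classical shape spaces, finite dimensional Alexandrov spaces and all \emph{Ricci limit spaces}, i.e.\ Gromov--Hausdorff limits of $N$-manifolds with $\Ric\geq K$. The role of $Q^*$ is played by the set of points with only Euclidean tangent cones. Its complement is a null set, but it can be dense. We prove that \emph{every local Fr\'echet mean of a distribution with a nonzero absolutely continuous part lies in $Q^*$} (Theorem \ref{th:stability}). Neither uniqueness of the mean, nor concentration of the data, nor noncollapsing is assumed. Versions for sample means and for smooth manifolds follow (Corollaries \ref{cor:sample} and \ref{cor:uniform}).

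The hypothesis used for quotients, on the other hand, is not sufficient. We construct a Ricci limit space in which two points of $Q^*$ have a unique mean, and this mean is singular (Theorem \ref{th:example}). This also decides a question of geometry. The regular set is convex in Alexandrov spaces \citep{Pet98} and in noncollapsed limits with two-sided Ricci bounds \citep{CN12}. For general Ricci limit spaces and $\RCD(K,N)$ spaces, \citet{CN12} and \citet{Deng25} showed that it is weakly convex and almost everywhere convex. Our example, to our knowledge the first of its kind, shows that \emph{it need not be convex}.

The closest earlier result to our stability theorem is the H\"older continuity of tangent cones along the \emph{interior} of a geodesic, from the two papers just cited. A mean, however, is an \emph{endpoint} of the geodesics leading to the data, and at endpoints continuity fails in general. We prove an inequality valid for any two points (Theorem \ref{th:comparison}), and minimality of the Fr\'echet function controls precisely its right hand side. This step is a second order counterpart of the first order arguments by which \citet{LB14} and \citet{LH25} treat the cut locus of a mean.

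The next section lists the known facts that we use.

\section{Setup}

The following notation and results are in force in Sections \ref{scn:stability} to \ref{scn:consequences}. For the general theory see \citet{AGS14}, \citet{EKS15} and \citet{Gigli18}.

\begin{enumerate}
\item $(Q,d,m)$ is an $\RCD(K,N)$ space with $1<N<\infty$, the measure $m$ has full support, and $Q$ is not a point. It is a proper geodesic space. Geodesics are always minimizing and of constant speed. After rescaling we may and do take $K=-1$. We write $d_y=d(\cdot,y)$, and $C$ denotes varying constants depending only on $N$. The Bishop--Gromov inequality gives
\begin{equation}\label{eq:BG}
m(B_{(1+\rho)r}(x))\leq Ce^{C\rho}\,m(B_r(x)),\qquad 0<r\leq 1,\ \rho\geq 0\,.
\end{equation}

\item\label{it:tangent} For $x\in Q$, every sequence $r_i\to0$ has a subsequence along which $(Q,d/r_i,m/m(B_{r_i}(x)),x)$ converges in the pointed measured Gromov--Hausdorff sense. The limit $(Y,o)$ is an $\RCD(0,N)$ space, called a \emph{tangent cone} at $x$. If $Y$ is isometric to a Euclidean space, then its measure is a multiple of Lebesgue measure, by the splitting theorem. There is an integer $1\leq n\leq N$ such that the Borel set
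$$Q^*:=\{x\in Q:\text{ every tangent cone at $x$ is isometric to }\RR^n\}$$
has full measure \citep{MN19,BS20}. We call $Q^*$ the \emph{regular set} or \emph{manifold part}, and $Q^0=Q\setminus Q^*$ the \emph{singular part}. The name refers to tangent cones only: a collapsed $Q$ may have no open subset that is a manifold \citep{HNW25}.

\item\label{it:transport} Let $\alpha_0\leq\Lambda m$ and $\alpha_1$ be probability measures supported in a common set of diameter $R$. There is exactly one \emph{optimal geodesic plan}, i.e.\ law of a random geodesic $\gamma:[0,1]\to Q$ whose endpoints couple $\alpha_0$ and $\alpha_1$ optimally for the cost $d^2/2$. For $u<1$ the law of $\gamma(u)$ is at most $\Lambda e^{CR}(1-u)^{-N}m$. For each $w$ and a.e.\ $v$ there is only one geodesic $\gamma_{v,w}:[0,1]\to Q$ from $v$ to $w$ \citep{GRS16,CM17}.

\item For Lipschitz $f$ we let $|\nabla f|$ be the local slope. It agrees a.e.\ with the minimal weak upper gradient \citep{Ch99}. Polarization defines $\langle\nabla f,\nabla g\rangle$, which is a.e.\ bilinear and local and obeys the chain rule.

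\item The heat kernel $p_t$ is continuous. It defines probability measures $h_{x,t}=p_t(x,\cdot)\,m$ and the semigroup $H_tf(x)=\int f\,dh_{x,t}$. For $0<t\leq1$, all $x,y\in Q$ and bounded Lipschitz $f$,
\begin{gather}
C^{-1}e^{-d(x,y)^2/(3t)}\leq m(B_{\sqrt t}(x))\,p_t(x,y)\leq Ce^{-d(x,y)^2/(5t)}\,,\label{eq:Gauss}\\
|\nabla H_tf|^2(x)\leq e^{2t}H_t(|\nabla f|^2)(x)\,,\label{eq:BE}\\
H_t(d_y^2)(x)\leq(1+t)\,d(x,y)^2+3Nt\,.\label{eq:moment}
\end{gather}
For \eqref{eq:Gauss} see \citet{JLZ16}, and for \eqref{eq:BE} see \citet{Ku10} and \citet{AGS14}. Inequality \eqref{eq:moment} follows from \citet[Theorem 3]{EKS15}, applied to two point masses with one of the two times tending to zero.

\item\label{it:product} On the $\ell^2$-product $Q^k$, which is again a finite dimensional $\RCD$ space, the heat kernel is the product of the heat kernels and \eqref{eq:BE} holds unchanged. Moreover $|\nabla U|^2=\sum_i|\nabla_iU|^2$ a.e., where $\nabla_i$ acts on the $i$-th variable \citep{AGS14,EKS15}.

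\item\label{it:second} Let $f=H_\tau b$, where $\tau>0$ and $b$ is Lipschitz with bounded support. Then $f$ is bounded and Lipschitz, and it has a Hessian in $L^2(m)$. If $g\geq0$ is of the same form, Bochner's inequality \citep{Gigli18} reads
\begin{equation}\label{eq:Bochner}
\int\Big(\tfrac12|\nabla f|^2\Delta g-g\,\langle\nabla f,\nabla\Delta f\rangle\Big)dm\geq\int g\,\big(|\Hess f|^2-|\nabla f|^2\big)\,dm\,.
\end{equation}
Further, let $\pi$ be an optimal geodesic plan of bounded support whose marginals are uniformly bounded by a multiple of $m$, and let $\chi$ be a Kantorovich potential for it. By \citet{GT21}, $u\mapsto f(\gamma(u))$ is a $C^2$ curve in $L^2(\pi)$. Its derivative at $u=0$ is $-\langle\nabla f,\nabla\chi\rangle(\gamma(0))$, and its second derivative has modulus at most $d(\gamma(0),\gamma(1))^2\,|\Hess f|(\gamma(u))$.

\item\label{it:GW} $W_1$ denotes the $1$-Wasserstein distance. The \emph{Gromov--Wasserstein distance} between two bounded, complete, separable metric spaces with probability measures is
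$$\DD\big((S,\delta,\alpha),(S',\delta',\alpha')\big):=\inf_\pi\iint|\delta(v,w)-\delta'(v',w')|\,d\pi(v,v')\,d\pi(w,w')\,,$$
where $\pi$ ranges over the couplings of $\alpha$ and $\alpha'$. It satisfies the triangle inequality, and if it vanishes then the supports are isometric \citep{Mem11,St23}. For two measures on a common metric space clearly $\DD\leq2W_1$.

\item $X$ is a random variable on $Q$ with $\EE[d(q_0,X)]<\infty$ for some $q_0\in Q$. Its Fr\'echet function is $F(q)=\EE[d(q,X)^2-d(q_0,X)^2]$. Minimizers of $F$ are \emph{Fr\'echet means}, and local minimizers are \emph{local Fr\'echet means}.
\end{enumerate}

\section{Manifold Stability and Blow-Ups}\label{scn:stability}

We first state our main result. Its proof occupies this section and the next.

\begin{Th}[Manifold Stability]\label{th:stability}
A local Fr\'echet mean $\nu$ of $X$ lies in $Q^*$ in each of the following cases:
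\begin{enumerate}[label=(\roman*)]
\item the law of $X$ is not singular with respect to $m$;
\item with positive outer probability there is a geodesic $\gamma:[0,1]\to Q$ from $\nu$ to $X$ such that $\gamma(u)\in Q^*$ for arbitrarily small $u>0$.
\end{enumerate}
\end{Th}

\begin{Rm}
If $M$ has Ricci curvature bounded below and $G$ is a compact group of isometries, as for shape spaces, then $M/G$ is an $\RCD$ space \citep{GKMS18}. There, a geodesic with one endpoint in $Q^*$ has its interior in $Q^*$, by Kleiner's lemma \citep[see][]{AB15}. For these quotients (ii) thus recovers the theorem of \citet{TPEH25}, which itself requires no curvature bound.
\end{Rm}

We describe the geometry near a point by weighting the space with the heat kernel.

\begin{Def}
The \emph{blow-up} of $Q$ at $x$ and time $t>0$ is
$$Q_{x,t}:=\big(Q,\ \min\{d/\sqrt t,1\},\ h_{x,t}\big)\,.$$
We write $\GG:=(\RR^n)_{0,1}$ for the Gaussian blow-up of Euclidean space.
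\end{Def}

By \eqref{eq:BE} we have $W_1(h_{x,T},h_{x',T})\leq e^Td(x,x')$. The deficit in this inequality is, up to normalization, the excess of the coarse Ricci curvature of \citet{Oll09} over its lower bound. The following theorem, proved in Section \ref{scn:comparison}, says that the local geometry cannot change from $x$ to $x'$ without such an excess.

\begin{Th}[Comparison of Blow-Ups]\label{th:comparison}
For all $x,x'\in Q$ and $0<T\leq1$,
$$\int_{T/2}^T\DD(Q_{x,t},Q_{x',t})^2\,dt\ \leq\ C\,d(x,x')\,\Big(e^Td(x,x')-W_1(h_{x,T},h_{x',T})\Big)\,.$$
\end{Th}

The next lemma connects this with Fr\'echet means.

\begin{Lem}\label{lem:tools}
The following hold for $0<T\leq1$.
\begin{enumerate}[label=(\roman*)]
\item If $(Y,o)$ is the tangent cone at $x$ along $r_i$, then $\DD(Q_{x,\tau r_i^2},Y_{o,\tau})\to0$ for all $\tau>0$. If $x\in Q^*$, then $\DD(Q_{x,t},\GG)\to0$ as $t\to0$.
\item $H_Td_y(x)\leq d(x,y)+2NT/\min\{d(x,y),1\}$ for $x\neq y$.
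\end{enumerate}
Now let $\nu$ be a local Fr\'echet mean of $X$. For $y\in Q$ put $\ell=\ell(y):=d(\nu,y)$ and
$$A_T(y):=2N(1+\ell)-\frac{\ell}{T}\,\big(H_Td_y(\nu)-\ell\big)\,.$$
\begin{enumerate}[label=(\roman*)]\setcounter{enumi}{2}
\item $A_T\geq0$ and $\sup_{0<T\leq1}\EE[A_T(X)]<\infty$.
\item For every geodesic $\gamma:[0,1]\to Q$ from $\nu$ to $y$ and every $0<u\leq1/2$,
$$\frac1T\int_{T/2}^T\DD(Q_{\nu,t},Q_{\gamma(u),t})^2\,dt\leq Cu\,\big(A_T(y)+1+\ell^2\big)\,.$$
\end{enumerate}
\end{Lem}

\begin{proof}
(i): Realize the convergence in a common metric space. There the heat kernel measures converge weakly \citep{GMS15}, and hence in $W_1$ for the truncated metric. Item \ref{it:GW} gives the first assertion. The second follows from item \ref{it:tangent} by passing to subsequences.

(ii): If $d(x,y)\leq1$, then $H_Td_y(x)\leq(d(x,y)^2+4NT)^{1/2}$ by \eqref{eq:moment}, which suffices. Otherwise let $y'$ be the point at distance $1$ from $x$ on a geodesic to $y$. Then $d_y\leq d_{y'}+d(x,y)-1$, and the first case applies to $y'$.

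(iii): Nonnegativity follows from (ii). For all $q,y\in Q$,
$$-2\ell\,d(q,\nu)\ \leq\ d(q,y)^2-\ell^2\ \leq\ 2\ell\,\big(d(q,y)-\ell\big)+d(q,\nu)^2\,.$$
Suppose that $\nu$ minimizes $F$ on $B_\rho(\nu)$ and put $\Lambda=2\EE[\ell(X)]/\rho$. The left inequality shows that $F(q)-F(\nu)\geq-\Lambda\,d(q,\nu)^2$ on all of $Q$. The right one then gives
$$2\,\EE\big[\ell(X)\,\big(d(q,X)-\ell(X)\big)\big]\geq-(1+\Lambda)\,d(q,\nu)^2\,.$$
Integrate in $q$ against $h_{\nu,T}$. Fubini's theorem applies, since the integrand is dominated by $\ell(X)\,d(q,\nu)$. With \eqref{eq:moment} we obtain
$$\EE[A_T(X)]\leq2N\big(1+\EE[\ell(X)]\big)+\tfrac32N(1+\Lambda)\,.$$

(iv): We may assume $\ell>0$. Put $x'=\gamma(u)$, so that $d(\nu,x')=u\ell$ and $d(x',y)=(1-u)\ell\geq\ell/2$. Since $d_y$ is $1$-Lipschitz, (ii) yields
$$\ell\,W_1(h_{\nu,T},h_{x',T})\geq\ell H_Td_y(\nu)-\ell H_Td_y(x')\geq u\ell^2-TA_T(y)-4NT(1+\ell)\,.$$
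Insert this into Theorem \ref{th:comparison} and use $u(e^T-1)\leq T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:stability}]
Case (i) is contained in case (ii). Indeed, apply item \ref{it:transport} with $\alpha_0$ the normalized restriction of $m$ to a ball and $\alpha_1=\delta_\nu$. As $m(Q^0)=0$, almost every $y$ satisfies $\gamma_{y,\nu}(1-1/j)\in Q^*$ for all integers $j\geq1$. Under (i), the set of these $y$ has positive probability.

Assume (ii). Let $(Y,o)$ be any tangent cone at $\nu$, taken along $r_i$, and put $T_i=r_i^2$. By Fatou's lemma and Lemma \ref{lem:tools} (iii), $\liminf_iA_{T_i}(X)<\infty$ a.s. So we can fix a point $y$, a geodesic $\gamma$ from $\nu$ to $y$ as in (ii), and a subsequence along which $A_{T_i}(y)\leq A<\infty$. Let $u\leq1/2$ be such that $\gamma(u)\in Q^*$. Substitute $t=\tau T_i$ in Lemma \ref{lem:tools} (iv). By part (i) of that lemma and bounded convergence,
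$$\int_{1/2}^1\DD(Y_{o,\tau},\GG)^2\,d\tau\leq Cu\,\big(A+1+\ell(y)^2\big)\,.$$
As $u$ can be arbitrarily small, $\DD(Y_{o,\tau},\GG)=0$ for some $\tau$. Both heat kernel measures have full support, so there is a bijection from $(Y,d_Y/\sqrt\tau)$ to $\RR^n$ preserving the distances truncated at $1$. It preserves lengths of curves, and both spaces are geodesic. Hence it is an isometry, and $\nu\in Q^*$.
\end{proof}

\section{Comparison of Blow-Ups}\label{scn:comparison}

In this section we prove Theorem \ref{th:comparison}. From \citet{CN12} we take the idea of controlling the distortion of distances by the Hessian of a heat flow approximation. They, and \citet{Deng25}, move balls by a gradient flow and must then show that the balls stay near the geodesic. We move the pole of the heat kernel instead, as \citet{GM14} do for another purpose, so that no flow is needed.

The first lemma combines the interpolation formula of \citet[Section 3]{Deng25} with a weighted form of the segment inequality of \citet{CC96}.

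\begin{Lem}\label{lem:segment}
For $f$ as in item \ref{it:second} put $S_f(v,w):=\langle\nabla f,\nabla d_w\rangle(v)+\langle\nabla f,\nabla d_v\rangle(w)$. Then for $z\in Q$, $0<t\leq1$ and $r=\sqrt t$,
$$\iint_{d(v,w)<r}|S_f(v,w)|\,dh_{z,t}(v)\,dh_{z,t}(w)\leq Cr\,H_t(|\Hess f|)(z)\,.$$
\end{Lem}

\begin{proof}
Claim I: $|S_f(v,w)|\leq d(v,w)\int_0^1|\Hess f|(\gamma_{v,w}(u))\,du$ for $m\otimes m$-a.e.\ $(v,w)$.

Fix $w$ and let $v$ be distributed according to $m$, restricted to a ball and normalized. By item \ref{it:transport}, the curves $u\mapsto\gamma_{v,w}(3u/4)$ form a plan as in item \ref{it:second}, with Kantorovich potential $\frac38d_w^2$. So for a.e.\ $v$ the function $\zeta=f\circ\gamma_{v,w}$ has an absolutely continuous derivative on $[0,3/4]$, with
$$\zeta'(0)=-d(v,w)\,\langle\nabla f,\nabla d_w\rangle(v),\qquad|\zeta''|\leq d(v,w)^2\,|\Hess f|\circ\gamma_{v,w}\quad\text{a.e.}$$
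Exchanging $v$ and $w$ gives the same on $[1/4,1]$, with $\zeta'(1)=d(v,w)\langle\nabla f,\nabla d_v\rangle(w)$. The intervals overlap, so $d(v,w)\,S_f(v,w)=\int_0^1\zeta''$ for a.e.\ pair. This proves Claim I.

Claim II: If $d(v,w)<r$ and $q$ lies on a geodesic from $v$ to $w$, then
$$p_t(z,v)\,p_t(z,w)\leq C\,p_t(z,q)/m(B_r(q))\,.$$

Put $\rho=d(z,q)/r$. Both $v$ and $w$ have distance at least $(\rho-1)_+r$ from $z$. By \eqref{eq:Gauss} and \eqref{eq:BG},
$$p_t(z,v)\,p_t(z,w)\leq\frac{Ce^{-2(\rho-1)_+^2/5}}{m(B_r(z))^2},\qquad\frac{p_t(z,q)}{m(B_r(q))}\geq\frac{e^{-\rho^2/3-C\rho}}{C\,m(B_r(z))^2}\,.$$
Claim II follows because $2/5>1/3$.

Now put $g(q)=|\Hess f|(q)\,p_t(z,q)/m(B_r(q))$. By the two claims and symmetry in $v$ and $w$, the integral in the lemma is at most
$$Cr\int_0^{1/2}\!\int_Q\int_{B_r(w)}g(\gamma_{v,w}(u))\,dm(v)\,dm(w)\,du\,.$$
By item \ref{it:transport} the innermost integral is at most $C\int_{B_r(w)}g\,dm$. Integrating this in $w$ gives $C\int g(q)\,m(B_r(q))\,dm(q)=C\,H_t(|\Hess f|)(z)$.
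\end{proof}

For the rest of the section fix $0<T\leq1$, a unit speed geodesic $\gamma:[0,L]\to Q$ from $x$ to $x'\neq x$, and an $e^{-T}$-Lipschitz function $b$ with bounded support. Set
$$f_t:=H_{T-t}b\quad(0\leq t\leq T),\qquad\eta:=L-\big(H_Tb(x')-H_Tb(x)\big)\,.$$
Then $H_tf_t=H_Tb$. By \eqref{eq:BE} we have $|\nabla f_t|\leq e^{-t}$, and in particular $\eta\geq0$.

\begin{Lem}\label{lem:hessian}
$\displaystyle\int_0^L\!\int_0^TH_t(|\Hess f_t|^2)(\gamma(s))\,dt\,ds\leq\eta$.
\end{Lem}

\begin{proof}
The function $\cE(z)=\int_0^TH_t(|\Hess f_t|^2)(z)\,dt$ is lower semicontinuous, by Fatou's lemma. Let $g\geq0$ be Lipschitz with bounded support. For $0<t<T$, \eqref{eq:Bochner} gives
$$\frac{d}{dt}\Big(e^{2t}\int(H_tg)\,|\nabla f_t|^2\,dm\Big)\geq2\int(H_tg)\,|\Hess f_t|^2\,dm\,.$$
Integrate over $(0,T)$ and use that $H_t$ is symmetric. As $g$ is arbitrary,
$$|\nabla H_Tb|^2+2\cE\leq e^{2T}H_T(|\nabla b|^2)\leq1\quad\text{a.e.}$$
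For $0<\delta\leq1$, \eqref{eq:BE} turns this into $|\nabla H_{T+\delta}b|\leq e^\delta(1-2H_\delta\cE)^{1/2}\leq e^\delta(1-H_\delta\cE)$ at every point. Hence
$$H_{T+\delta}b(x')-H_{T+\delta}b(x)\leq e^\delta\int_0^L\big(1-H_\delta\cE(\gamma(s))\big)\,ds\,.$$
By lower semicontinuity, $\liminf_{\delta\to0}H_\delta\cE\geq\cE$ everywhere. Fatou's lemma now yields the assertion.
\end{proof}

The next lemma is the main step. If $\eta$ is small, then $f_t$ is almost extremal in \eqref{eq:BE} along $\gamma$. We perturb it by a function of the mutual distances of $k$ random points, in the spirit of Gromov's description of metric measure spaces by random distance matrices.

\begin{Lem}\label{lem:matrix}
For $0<t<T$,
$$\DD(Q_{x,t},Q_{x',t})\leq R_t:=C\sqrt{L\eta/t}+C\int_0^LH_t(|\Hess f_t|)(\gamma(s))\,ds\,.$$
\end{Lem}

\begin{proof}
Write $f=f_t$ and $r=\sqrt t$, and let $k\geq2$. For $v=(v_1,\ldots,v_k)\in Q^k$ let $D(v)$ be the array with entries $D_{ij}(v)=\min\{d(v_i,v_j)/r,1\}$, $i<j$. We equip such arrays with the norm $\|D\|=2k^{-2}\sum_{i<j}|D_{ij}|$. Put $\sigma_s=h_{\gamma(s),t}^{\otimes k}$.

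Claim: If $\varphi$ is $1$-Lipschitz for this norm and $G=\varphi\circ D$, then $\int G\,d\sigma_L-\int G\,d\sigma_0\leq R_t$.

After mollification we may assume that $\varphi$ is smooth, with $|\partial_{ij}\varphi|\leq2k^{-2}$. Put $\bar f(v)=\sum_if(v_i)$. By item \ref{it:product} and the chain rule, we have a.e.\ $|\nabla_iG|\leq2/(kr)$ and
$$e^{2t}|\nabla\bar f|^2\leq k,\qquad|\nabla G|^2\leq\frac4{kt},\qquad\langle\nabla\bar f,\nabla G\rangle=\frac1r\sum_{i<j}\partial_{ij}\varphi(D)\,1_{\{d(v_i,v_j)<r\}}\,S_f(v_i,v_j)\,.$$
Thus Lemma \ref{lem:segment} gives $\int|\langle\nabla\bar f,\nabla G\rangle|\,d\sigma_s\leq C\,H_t(|\Hess f|)(\gamma(s))$.

Let $\lambda>0$. Apply \eqref{eq:BE} on $Q^k$ to $U=\bar f+\lambda G$ along the curve $s\mapsto(\gamma(s),\ldots,\gamma(s))$, which has speed $\sqrt k$. It shows that $s\mapsto\int U\,d\sigma_s$ is Lipschitz and that, for a.e.\ $s$,
\begin{align*}
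\frac d{ds}\int U\,d\sigma_s&\leq\sqrt k\,\Big(e^{2t}\int|\nabla U|^2\,d\sigma_s\Big)^{1/2}\leq\frac k2+\frac{e^{2t}}2\int|\nabla U|^2\,d\sigma_s\\
&\leq k+C\lambda\,H_t(|\Hess f|)(\gamma(s))+\frac{C\lambda^2}{kt}\,.
\end{align*}
We have $\int\bar f\,d\sigma_s=k\,H_Tb(\gamma(s))$, which increases by $k(L-\eta)$ from $s=0$ to $s=L$. Integrating in $s$ and dividing by $\lambda$ therefore gives
$$\int G\,d\sigma_L-\int G\,d\sigma_0\leq\frac{k\eta}\lambda+\frac{C\lambda L}{kt}+C\int_0^LH_t(|\Hess f|)(\gamma(s))\,ds\,.$$
Taking the infimum over $\lambda$ proves the claim, with constants independent of $k$.

By Kantorovich duality and the gluing lemma, there are $V\sim\sigma_0$ and $V'\sim\sigma_L$ on one probability space with $\EE\|D(V)-D(V')\|\leq R_t$. Let $\hat h$ and $\hat h'$ be the empirical measures of their coordinates. Matching $V_i$ with $V'_i$ couples $\hat h$ and $\hat h'$, and for this coupling the double integral in item \ref{it:GW} equals $\|D(V)-D(V')\|$. With $W_1$ taken for the metric $\min\{d/r,1\}$, the triangle inequality yields
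$$\DD(Q_{x,t},Q_{x',t})\leq2\,\EE[W_1(h_{x,t},\hat h)]+R_t+2\,\EE[W_1(\hat h',h_{x',t})]\,.$$
This metric is bounded, so both expectations tend to zero as $k\to\infty$, by the law of large numbers for empirical measures.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:comparison}]
By Lemma \ref{lem:matrix}, the Cauchy--Schwarz inequality and Lemma \ref{lem:hessian},
$$\int_{T/2}^T\DD(Q_{x,t},Q_{x',t})^2\,dt\leq CL\eta\int_{T/2}^T\frac{dt}t+CL\int_0^L\!\int_0^TH_t(|\Hess f_t|^2)(\gamma(s))\,dt\,ds\leq CL\eta\,.$$
Functions of bounded support suffice in Kantorovich duality. Hence the infimum of $\eta$ over all admissible $b$ is $L-e^{-T}W_1(h_{x,T},h_{x',T})$, and the theorem follows.
\end{proof}

\section{Sample Means and Uniform Stability}\label{scn:consequences}

Since $Q^*$ need not be open, regularity of sample means does not follow from their consistency. It follows from case (ii) of Theorem \ref{th:stability}. For quotients this is due to \citet{H12}; see \citet{GJS23} for related genericity results on manifolds.

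\begin{Cor}\label{cor:sample}
Let $X_1,\ldots,X_k$ be independent, with the law of $X_1$ absolutely continuous with respect to $m$. Then almost surely all their sample Fr\'echet means lie in $Q^*$.
\end{Cor}

\begin{proof}
The samples having a singular mean form an analytic set. By Fubini's theorem we may fix $y_2,\ldots,y_k$ and show that for a.e.\ $y$ all minimizers of $d_y^2+\psi$ are regular, where $\psi=\sum_{j\geq2}d_{y_j}^2$. Otherwise, measurable selection provides a bounded Borel set $B\subseteq Q^*$ with $m(B)>0$ and a Borel choice of minimizers $\nu(y)\in Q^0$, $y\in B$. These form a bounded set. Summing
$$d(y,\nu(y))^2+\psi(\nu(y))\leq d(y,\nu(y'))^2+\psi(\nu(y'))$$
over cycles shows that the graph of $\nu$ is cyclically monotone. So $\nu$ transports the normalized restriction of $m$ to $B$ optimally. By item \ref{it:transport}, for a.e.\ $y\in B$ some geodesic from $y$ to $\nu(y)$ is in $Q^*$ at all times $1-1/j$. The empirical distribution of $y,y_2,\ldots,y_k$ has an atom at $y$, so Theorem \ref{th:stability} (ii) gives $\nu(y)\in Q^*$, a contradiction.
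\end{proof}

As it applies to limit spaces, Theorem \ref{th:stability} also has consequences for smooth manifolds.

\begin{Cor}[Uniform Stability]\label{cor:uniform}
Let $M$ be a closed connected Riemannian $N$-manifold of diameter $1$ with $\Ric\geq K$. Let $\nu$ be a Fr\'echet mean of a distribution with density at most $\Lambda$ with respect to normalized volume.
\begin{enumerate}[label=(\roman*)]
\item For $\eps>0$ there is $r_0=r_0(N,K,\Lambda,\eps)>0$ such that, for some $r\in[r_0,1]$ and some $1\leq n\leq N$, the ball $B_r(\nu)$ is within Gromov--Hausdorff distance $\eps r$ of an $r$-ball in $\RR^n$.
\item If $M$ is Einstein and has volume at least $v>0$, then the norm of its curvature tensor is at most $r_1^{-2}$ on $B_{r_1}(\nu)$, where $r_1=r_1(N,K,\Lambda,v)>0$.
\end{enumerate}
\end{Cor}

\begin{proof}
Suppose that $M_j$, with laws $P_j$ and means $\nu_j$, violate (i) with $r_0=1/j$, or (ii) with $r_1=1/j$. Along a subsequence, the $M_j$ with normalized volumes converge to an $\RCD(K,N)$ space $Q$ of diameter $1$, the $P_j$ converge weakly to some $P\leq\Lambda m$, and $\nu_j\to\nu$. The Fr\'echet functions converge uniformly, so $\nu$ is a mean of $P$. By Theorem \ref{th:stability}, $\nu\in Q^*$. Hence some ball $B_r(\nu)$ is $\eps r/2$-close to a Euclidean ball, and (i) holds for large $j$. In case (ii) the Einstein constants are bounded by Myers' theorem, and the limit is noncollapsed. Then $Q^*$ is open and the convergence is smooth there \citep[Section 7]{CC97}. So (ii) holds for large $j$. In both cases we have a contradiction.
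\end{proof}

\section{Ricci Limit Spaces with Nonconvex Manifold Part}\label{scn:example}

By \citet{CN12} and \citet{Deng25}, the regular points in the interior of a geodesic form a relatively closed set. We now show that there is no other restriction.

\begin{Th}\label{th:example}
For every closed set $Z\subseteq\RR$ there is a pointed Gromov--Hausdorff limit $Q$ of complete $6$-manifolds with $\Ric\geq-1$, homeomorphic to $\RR^4$, and an isometric embedding $\gamma:\RR\to Q$, such that
\begin{enumerate}[label=(\roman*)]
\item the only geodesic between two points of $\gamma$ is the segment of $\gamma$ between them;
\item for every integrable real random variable $S$, the only Fr\'echet mean of $\gamma(S)$ is $\gamma(\EE[S])$;
\item $Q^0=\gamma(\RR\setminus Z)$.
\end{enumerate}
In particular, for $Z=\RR\setminus(-1,1)$, the interior points $\gamma(\pm2)$ of $Q^*$ are not joined by any geodesic in $Q^*$, and their unique Fr\'echet mean $\gamma(0)$ is singular.
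\end{Th}

We insert small bumps of curvature along a line, at infinitely many scales. As in \citet{HNW25}, a collapsing factor $\SSS^2$ makes this compatible with a lower Ricci bound. Its warping is chosen so that second derivatives across the line enter only through the Laplacian, as they do under time changes \citep{St18}. Bumps placed only over $\RR\setminus Z$ would accumulate unbounded derivatives along the line. We therefore compensate each of them by many weak bumps, which no tangent cone over $Z$ detects.

\paragraph{The construction.} Write points of $\RR^4$ as $(s,x)\in\RR\times\RR^3$, and let $\eps=1/100$. Choose a smooth $a:\RR\to[0,\eps]$ with zero set $Z$ and $|a'|,|a''|\leq\eps$. Let $a_1,a_2,\ldots$ be the sequence of functions obtained by concatenating the blocks
$$\Big(a,\ \underbrace{\frac{\eps-a}k,\ldots,\frac{\eps-a}k}_{k\text{ times}}\Big),\qquad k=1,2,\ldots$$
With $r_i=4^{-i^2}$, $\beta(x)=(1+|x|^2)^{-1/4}$ and $\beta_i(x)=\beta(x/r_i)$, set
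$$\phi_j(s,x):=\sum_{i\leq j}a_i(s)\,\beta_i(x),\qquad g_j:=ds^2+e^{2\phi_j}|dx|^2\,.$$
Below, $|\cdot|$, $\nabla_x$ and $\Delta_x$ are Euclidean, and $\omega(x):=\min\{|x|^2,|x|^{-1/2}\}$. Since $r_{i+1}\leq r_i/4$, comparison with two geometric series gives $\sum_i\omega(x/r_i)\leq4$.

\begin{Lem}\label{lem:phi}
For every $j$ the following hold:
\begin{enumerate}[label=(\roman*)]
\item $|\partial_s\phi_j|\leq\eps$ and $|\partial_s^2\phi_j|\leq\eps$;
\item $\kappa:=-\Delta_x\phi_j\geq0$ satisfies $|\nabla_x\phi_j|^2\leq4\eps\kappa$ and $|\nabla_x\partial_s\phi_j|^2\leq8\eps\kappa$;
\item $\phi_j$ is nonincreasing in $|x|$, and $|x|\,|\nabla_x\phi_j|\leq\frac12\sum_ia_i(s)\,\omega(x/r_i)\leq2\eps$;
\item $1\leq e^{\phi_j}\leq2\max\{1,|x|^{-1/2}\}$.
\end{enumerate}
\end{Lem}

\begin{proof}
(i): Each block sums to the constant $\eps$. So every partial sum $a_1+\cdots+a_i$ is a constant plus $\theta_ia$, with $0\leq\theta_i\leq1$. Now sum by parts and use $1\geq\beta_1\geq\beta_2\geq\cdots>0$.

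(ii): We compute
$$|\nabla_x\beta|=\tfrac12|x|\,(1+|x|^2)^{-5/4},\qquad-\Delta_x\beta=\tfrac14(6+|x|^2)(1+|x|^2)^{-9/4}\,.$$
Hence $|\nabla_x\beta_i|^2\leq\omega(x/r_i)\,(-\Delta_x\beta_i)$. Further $a_i^2\leq\eps a_i$. Since $a_i\geq0$ and $|a_i''|\leq\eps$ on $\RR$, Taylor's formula gives $(a_i')^2\leq2\eps a_i$. Thus, by Cauchy--Schwarz,
$$|\nabla_x\partial_s\phi_j|^2\leq\Big(\sum_{i\leq j}\omega(x/r_i)\Big)\Big(\sum_{i\leq j}(a_i')^2(-\Delta_x\beta_i)\Big)\leq8\eps\kappa\,,$$
and in the same way $|\nabla_x\phi_j|^2\leq4\eps\kappa$.

(iii) follows from $a_i\geq0$ and $|x|\,|\nabla_x\beta|\leq\omega/2$.

(iv): For $|x|\geq1$ we have $0\leq\phi_j\leq\eps\sum_ir_i^{1/2}\leq\eps$. For $|x|<1$ integrate (iii).
\end{proof}

\begin{Lem}\label{lem:ricci}
For every $j$ and all sufficiently small $\delta_j>0$, the complete metric $g_j+\delta_j^2e^{-\phi_j}g_{\SSS^2}$ on $M_j=\RR^4\times\SSS^2$ has $\Ric\geq-1$.
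\end{Lem}

\begin{proof}
In this proof write $\phi=\phi_j$, denote $s$-derivatives by subscripts, and put $w=\delta_je^{-\phi/2}$. The Ricci tensor of a warped product has no terms mixing base and fiber. On unit vectors tangent to $\SSS^2$ it equals
$$w^{-2}-\Delta_{g_j}w/w-|\nabla w|_{g_j}^2/w^2\,.$$
The first term is at least $\delta_j^{-2}$. The others do not depend on $\delta_j$ and are bounded for fixed $j$. So the expression is positive for small $\delta_j$.

On vectors tangent to $\RR^4$ the Ricci tensor is
$$R=\Ric_{g_j}-2\Hess w/w=\Ric_{g_j}+\Hess\phi-\tfrac12\,d\phi\otimes d\phi\,,$$
with Hessians taken for $g_j$. For a constant vector field $\xi$ on $\RR^3$, the Gauss and Codazzi equations for the conformally flat slices $\{s\}\times\RR^3$ give
\begin{align*}
\Ric_{g_j}(\partial_s,\partial_s)&=-3\phi_{ss}-3\phi_s^2,\qquad\qquad\Ric_{g_j}(\partial_s,\xi)=-2\,\xi\phi_s,\\
\Ric_{g_j}(\xi,\xi)&=-\xi\xi\phi+(\xi\phi)^2-\big(\Delta_x\phi+|\nabla_x\phi|^2\big)|\xi|^2-(\phi_{ss}+3\phi_s^2)\,e^{2\phi}|\xi|^2\,.
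\end{align*}
Moreover,
\begin{align*}
\Hess\phi(\partial_s,\partial_s)&=\phi_{ss},\qquad\qquad\Hess\phi(\partial_s,\xi)=\xi\phi_s-\phi_s\,\xi\phi,\\
\Hess\phi(\xi,\xi)&=\xi\xi\phi-2(\xi\phi)^2+|\nabla_x\phi|^2|\xi|^2+\phi_s^2\,e^{2\phi}|\xi|^2\,.
\end{align*}
Adding up and using Lemma \ref{lem:phi} (i) and (ii), we find
\begin{align*}
R(\partial_s,\partial_s)&=-2\phi_{ss}-\tfrac72\phi_s^2\ \geq\ -3\eps,\\
|R(\partial_s,\xi)|&=|\xi\phi_s+\tfrac32\phi_s\,\xi\phi|\ \leq\ \big(\sqrt{8\eps}+3\eps^{3/2}\big)\sqrt\kappa\,|\xi|\ \leq\ \tfrac12\sqrt\kappa\,|\xi|,\\
R(\xi,\xi)&=\kappa|\xi|^2-\tfrac32(\xi\phi)^2-(\phi_{ss}+2\phi_s^2)\,e^{2\phi}|\xi|^2\ \geq\ \tfrac12\kappa|\xi|^2-2\eps\,e^{2\phi}|\xi|^2\,.
\end{align*}
Hence for $v=\alpha\partial_s+\xi$ we have $R(v,v)\geq-(\tfrac12+3\eps)\alpha^2-2\eps\,e^{2\phi}|\xi|^2\geq-g_j(v,v)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:example}]
The distances $d_j$ of the metrics $g_j$ increase with $j$. Measuring straight segments with Lemma \ref{lem:phi} (iv) gives
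$$|p-p'|\leq d_j(p,p')\leq3|p-p'|+6|p-p'|^{1/2},\qquad p,p'\in\RR^4\,.$$
So the $d_j$ converge locally uniformly to a metric $d$ obeying the same bounds, and $Q:=(\RR^4,d)$ is homeomorphic to $\RR^4$. Choose $\delta_j\to0$ in Lemma \ref{lem:ricci}. The fibers of $M_j\to\RR^4$ have diameter at most $\pi\delta_j$, so $Q$ is the pointed Gromov--Hausdorff limit of the $M_j$.

Let $\gamma(s)=(s,0)$. The metric $d$ dominates the Euclidean distance and agrees with it on $\gamma$. Therefore (i) and (ii) follow from their Euclidean counterparts.

Off the axis $\{x=0\}$, the $\phi_j$ converge locally smoothly to a function $\phi$. There $Q$ is a smooth Riemannian $4$-manifold, so $n=4$ and these points are regular. To prove (iii) it remains to study the tangent cones at $\gamma(s_0)$, $s_0\in\RR$.

Fix a unit vector $e_1\in\RR^3$. The function $\lambda(\rho)=\rho\,e^{\phi(s_0,\rho e_1)}$ is continuous, with $\rho\leq\lambda(\rho)\leq2\sqrt\rho$ for $0<\rho\leq1$. So every null sequence of scales is eventually of the form $\lambda_k=\lambda(\rho_k)$ with $\rho_k\to0$.

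Claim I: Suppose that for some $c\geq0$, locally uniformly in $\xi\in\RR^3\setminus\{0\}$,
\begin{equation}\label{eq:profile}
\phi(s_0,\rho_k\xi)-\phi(s_0,\rho_ke_1)\ \to\ \psi(\xi):=c\,\big(\beta(\xi)-\beta(e_1)\big)\,.
\end{equation}
Then $(Q,d/\lambda_k,\gamma(s_0))$ converges in the pointed Gromov--Hausdorff sense to $\RR^4$ with the metric $g_\infty=d\sigma^2+e^{2\psi}|d\xi|^2$.

Choose $j=j(k)$ so large that $d-d_j\leq\lambda_k/k$ on the Euclidean unit ball about $\gamma(s_0)$, and $\phi-\phi_j\leq1/k$ where $|x|\geq\rho_k/k$. It then suffices to prove the claim with $d_{j(k)}$ in place of $d$. In the coordinates $(s,x)=(s_0+\lambda_k\sigma,\rho_k\xi)$ we have
$$\lambda_k^{-2}g_j=d\sigma^2+e^{2\psi_k}|d\xi|^2,\qquad\psi_k(\sigma,\xi)=\phi_j(s_0+\lambda_k\sigma,\rho_k\xi)-\phi(s_0,\rho_ke_1)\,.$$
By \eqref{eq:profile} and Lemma \ref{lem:phi} (i), $\psi_k\to\psi$ locally uniformly off the axis. Since $\psi_k$ is nonincreasing in $|\xi|$ and $\psi$ is continuous, $\psi_k\geq\psi-o(1)$ uniformly on all compact sets. As $g_\infty$ is complete, balls of a given radius about the origin thus stay in a fixed compact set, and the lower limits of the distances are at least the $g_\infty$-distances. On the other hand, Lemma \ref{lem:phi} (i) and (iii) give
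$$e^{\psi_k(\sigma,\xi)}\leq e^{\lambda_k|\sigma|}\max\{1,|\xi|^{-1/2}\}\,.$$
By dominated convergence, the length of every polygon tends to its $g_\infty$-length. So the upper limits of the distances are at most the $g_\infty$-distances. The same bound makes the distances locally equicontinuous. Hence they converge locally uniformly, which proves Claim I.

Claim II: If $s_0\in Z$, then $\gamma(s_0)\in Q^*$.

Here $a_i(s_0)\to0$, so $\sum_ia_i(s_0)\,\omega(x/r_i)\to0$ as $x\to0$. By Lemma \ref{lem:phi} (iii), \eqref{eq:profile} holds with $c=0$ for every sequence $\rho_k\to0$. So all tangent cones are Euclidean.

Claim III: If $s_0\notin Z$, then $\gamma(s_0)\in Q^0$.

Let $i(k)$ be the first index of the $k$-th block, so that $a_{i(k)}=a$, and take $\rho_k=r_{i(k)}$. Since $r_{i+1}/r_i\to0$, we have $\sum_{i\neq i(k)}\omega(\rho_k\xi/r_i)\to0$ locally uniformly in $\xi\neq0$. As $|x|\,|\nabla_x\beta_i|\leq\omega(x/r_i)/2$, the terms with $i\neq i(k)$ contribute nothing to the limit in \eqref{eq:profile}, which thus holds with $c=a(s_0)>0$. The resulting tangent cone is a smooth Riemannian manifold. On its axis, the formulas in the proof of Lemma \ref{lem:ricci} give $\Ric_{g_\infty}(e_1,e_1)=2c\neq0$. So it is not Euclidean.

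Claims II and III prove (iii).
\end{proof}

\begin{Rm}
Let $Z=\RR\setminus(-1,1)$ and let $S$ be uniform on $[-3,-2]\cup[2,3]$. Then $X=\gamma(S)$ has no atoms and takes all its values in the interior of $Q^*$. By Theorem \ref{th:example} (ii) its mean is singular, and almost surely so are its sample means from some sample size on. By Theorem \ref{th:stability}, mixing in an arbitrarily small absolutely continuous component with finite first moment moves all population means into $Q^*$.
\end{Rm}

\end{document}
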